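# Frequent Voting Measures Weak Dependence by Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frequent-voting screening ranks each of $p$ predictors by the fraction $V$ of sub-samples of size $m$, out of $n$ observations, on which a test rejects its independence from the response. We determine what this vote measures. Suppose that $m/n$ stays away from one, that the test tolerates a few deletions, and that it can detect the directions of dependence that are present. Distance covariance with any fixed positive critical value qualifies, under second moments and a compactness condition. For weak dependence in a moderate deviation range, the score $-(n/m-1)\log(1-V)$ is then asymptotic to $n$ times the mutual information, whatever the test and the type of the predictor. For fixed dependence and all but countably many limiting ratios $m/n\in(0,1)$, the distance covariance score divided by $n$ has an explicit limit that is free of the metric and the critical value.

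When $\log p=o(n)$, the active set is sparse and $m$ lies in an explicit range, voting attains the exact information threshold for sure screening. In a model with conditionally independent predictors, no procedure improves this threshold, while ranking by distance correlation can be arbitrarily less efficient. The main tool is a finite-sample bound on near-unanimous votes, valid for every deletion-stable rule and every distribution.

*Key words and phrases:* Distance covariance; Mutual information; Reverse hypercontractivity; Stability selection; Sure screening

## 1. Introduction

A study of a psychiatric disorder may record a diagnosis, a few clinical scores, thousands of genetic markers and a curve for every brain region. To screen these variables, one must decide whether a curve is more strongly related to the response than a scalar is. This calls for a scale of dependence that does not change with the type or the dimension of the predictor.

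Sure independence screening (Fan and Lv, 2008) and its model-free extensions order the predictors by a sample coefficient, such as distance correlation (Székely et al., 2007; Li et al., 2012). Recently, Cheng et al. (2026) used a copula divergence to remove the effect of the marginal laws of continuous scalar predictors. Moon and Chen (2023) call such methods *scale-based*, and observe that distance correlation favors predictors of large dimension. They propose to test independence on many sub-samples and to count each rejection as a vote. They prove selection consistency when $\log p=o(n/m)$, under conditions that make the squared distance covariances much larger than $(\log p/n)^{1/2}$.

The purpose of the method raises a further question. Every vote comes from a test whose power depends on the metric and the dimension. Do the votes inherit this dependence, or do they place the predictors on a common scale?

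We show that they do place them on a common scale. Put $c=m/n$ and

$$T=-\frac{1-c}{c}\log(1-V),$$

which is an increasing function of the vote. Under the stability and detectability conditions of Section 2, and in a moderate deviation range,

$$P(T>t)\le e^{-t+o(t)}\ \text{ under independence},\qquad \frac{T}{n\,I(X;Y)}\to1\ \text{ under weak dependence},$$

where $I(X;Y)$ is the mutual information. To first order, $T$ thus behaves like the log-likelihood ratio of an oracle who knows the alternative. No density is estimated and no bandwidth is chosen.

A heuristic explains why the test disappears. Let $x$ be the vector of standardized sample covariances in an orthonormal basis. Its sub-sample version is roughly $\sqrt c\,x+\sqrt{1-c}\,\xi$, with $\xi$ standard Gaussian. Distance covariance is a norm of this vector with very unequal weights. For the test to accept, however, $\xi$ must cancel every large coordinate of $x$, whatever its weight. The logarithm of the probability of doing so is about $-c|x|^2/\{2(1-c)\}$, with the *unweighted* norm over those coordinates.

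Several lines of earlier work are related. The error bounds for stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013; Beinrucker et al., 2016) do not tend to zero when the level of the test and the ratio $m/n$ are fixed. Our Theorem 1 gives exponentially small bounds in that case, for deletion-stable rules. It is a sub-sampling counterpart of reverse hypercontractivity (Borell, 1982; Mossel et al., 2006, 2013). Its proof combines the sequential entropy argument of Marton (1986) with thinning in the spirit of Dwivedi et al. (2019).

The form of our screening threshold is known from Gaussian and chi-square models (Genovese et al., 2012; Butucea et al., 2018; Gao, 2019). It is also classical that quadratic tests are efficient only in their leading directions (Nikitin, 1995). Efficiency has been recovered by designing new statistics, through data-driven expansions (Inglot and Ledwina, 1996) or random weights (Liu et al., 2023). What is new here is that counting the decisions of one fixed, inefficient test recovers full efficiency.

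Section 2 identifies what the vote measures and derives screening properties and thresholds. Section 3 proves optimality and compares voting with the scale-based method. Section 4 discusses limitations. All proofs are in the appendix.

## 2. What the frequent vote measures

We observe $n$ independent copies of $(X_1,\ldots,X_p,Y)$, whose law may change with $n$. The dependence among the predictors is arbitrary. Let $\mu_k$ and $\nu$ be the laws of $X_k$ and $Y$, and let $I_k=I(X_k;Y)$. The active set is $\mathcal A=\{k:I_k>0\}$, of size $p^*\ge1$.

A test $h_k$ is a symmetric function of $m$ pairs $Z_{ki}=(X_{ki},Y_i)$, equal to $1$ if it rejects and $0$ if it accepts. Following Moon and Chen (2023), define the vote

$$V^k_{n;m}=\binom nm^{-1}\sum_{i_1<\cdots<i_m}h_k(Z_{ki_1},\ldots,Z_{ki_m}),$$

and put

$$W_k=1-V^k_{n;m},\qquad T_k=-\frac{1-c}{c}\log W_k .$$

Throughout, $c=m/n\le\bar c$ for a fixed $\bar c<1$.

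Our first result concerns any symmetric $\{0,1\}$-valued rule and i.i.d. observations in any measurable space. Note that $V_{m+r;m}=0$ means that the rule accepts whichever $r$ of $m+r$ observations are deleted.

**Theorem 1.** *(Near-unanimous votes) For every $\epsilon>0$ there is $\kappa=\kappa(\epsilon,\bar c)>0$ with the following property. Suppose that $r\le\kappa m$ and $P(V_{m+r;m}=0)\ge e^{-u}$. Then, for every $t>0$ with $1+u+ct\le\kappa r$,*

$$P\left\{-\log(1-V_{n;m})>\frac{1+\epsilon}{1-c}\big(\sqrt{ct}+\sqrt u\big)^2+1\right\}\le e^{-t}.$$

**Remark 1.** The quantity $(\sqrt{ct}+\sqrt u)^2/(1-c)$ is the one that Gaussian reverse hypercontractivity gives at correlation $\sqrt c$. The restriction $ct=O(r)$ cannot be dropped. Take $r$ large and $r/m$ small, and let the rule accept when the sub-sample meets a set of probability $3r/m$. Then $P(V_{m+r;m}=0)\ge1/2$, but $V_{n;m}=1$ with probability at least $e^{-4r/c}$.

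For screening we use two assumptions. Call a pair of functions $(\varphi,\psi)$ *$K$-visible* to a test if both are bounded by $K$ and, on every sample that the test accepts, the sample covariance of $\varphi(X)$ and $\psi(Y)$ is at most $K/\sqrt m$ in absolute value.

(A1) There are $\gamma>0$ and integers $r\to\infty$ with $r=o(m)$ such that, for large $n$ and all $k$, $P(V^k_{m+r;m}=0)\ge\gamma$ under $\mu_k\otimes\nu$.

(A2) For $k\in\mathcal A$, the pair $(X_k,Y)$ has density $1+\delta_kf_k$ with respect to $\mu_k\otimes\nu$, where $\delta_k>0$ and $f_k$ has unit norm in $L^2(\mu_k\otimes\nu)$. For every $\eta>0$ there is $K$ such that, for large $n$, each $f_k$ is within $\eta$ in this norm of a sum $\sum_{j\le K}\varphi_j(x)\psi_j(y)$ over pairs that are $K$-visible to $h_k$.

Assumption (A1) replaces the requirement that the test has a given level. Assumption (A2) restricts the directions $f_k$, but not the strengths $\delta_k$.

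By a *covariance test* we mean $\mathbf 1\{m\hat\rho_m>\tau\}$, where $\hat\rho_m$ is one of two statistics:

- the squared sample distance covariance for complete separable metrics of strong negative type, which covers vectors, categorical variables and curves in a separable Hilbert space (Lyons, 2013);
- the sample HSIC (Gretton et al., 2007) for bounded continuous characteristic kernels on Polish spaces.

Moment conditions refer to the distance from a fixed point, and are void for HSIC.

**Proposition 1.** *Let $\nu$ be fixed, with a finite second moment. Let each predictor belong to one of finitely many types. A type consists of a space with its metric or kernel, a law $\mu$ with a finite second moment, and a compact set $\mathcal F\subset L^2(\mu\otimes\nu)$. Suppose that a predictor of that type has $\mu_k\le C\mu$ and, if it is active, a density $1+\delta_kf_k$ with unit direction $f_k\in\mathcal F$.*

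*Then covariance tests with any critical values $\tau_k\in[1/C,C]$ satisfy (A2). They satisfy (A1) for every $r\to\infty$ with $r=o(m^{1/3})$. For bounded metrics and for HSIC, $r=o(m^{1/2})$ suffices.*

Call a sequence $t_n$ *moderate* if $ct_n\to\infty$ and $ct_n=o(r)$.

**Theorem 2.** *(Weak dependence) Assume (A1)–(A2), and let $t_n$ be moderate.*

*(i) Uniformly in $k$, $P(T_k>t_n)\le\exp\{-t_n+o(t_n)\}$ under $\mu_k\otimes\nu$.*

*(ii) If $t_n\le t_n'=O(t_n)$, then uniformly over the $k$ with $nI_k\ge t_n'$,*

$$P(T_k\le t_n)\le\exp\big\{-\big(\sqrt{t_n'}-\sqrt{t_n}\big)^2+o(t_n)\big\}.$$

*(iii) If $k=k_n$ and $nI_k$ is moderate, then $T_k/(nI_k)\to1$ in probability.*

In the setting of Proposition 1, part (iii) applies whenever $m^{-1}\ll I_k\ll m^{-2/3}$. The vote is monotone in the critical value. Hence the theorem also covers data-dependent critical values, such as permutation quantiles, that are kept in $[1/C,C]$.

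The vote forgets the test under fixed dependence as well. Let $\mathrm{kl}(\cdot,\cdot)$ be the Kullback–Leibler divergence between Bernoulli laws. For a joint law $P$ of $(X,Y)$ and $0<a<1$, define

$$J(a)=\inf\left\{\frac1a\int \mathrm{kl}(aq,a)\,dP:\ 0\le q\le\frac1a,\ \ qP\text{ is a product probability measure}\right\},$$

with $\inf\emptyset=\infty$. Thus $aJ(a)$ is the least mutual information between $(X,Y)$ and a selection event of probability $a$ on which $X$ and $Y$ are independent. It vanishes only under independence, by Pinsker's inequality. It is unchanged by invertible recodings of either variable.

**Theorem 3.** *(Fixed dependence) Let $P$ be fixed, with finite second moments, and use a covariance test with any fixed $\tau>0$. The function $J$ is nondecreasing. If $m/n\to c_0\in(0,1)$ and $J$ is right-continuous at $c_0$, then $T/n\to(1-c_0)J(c_0)$ in probability.*

We now turn to screening and add a third assumption.

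(A3) The sequence $\log p$ is moderate.

In the setting of Proposition 1, (A3) holds for a suitable $r$ whenever

$$n/\log p\ll m\ll(n/\log p)^{3/2}. \tag{2.1}$$

If $p\to\infty$ and $\log p=o(n)$, then $m=\lfloor\min\{n/3,(n/\log p)^{4/3}\}\rfloor$ satisfies (2.1). The choice $m=0.8n$, which Moon and Chen use in practice, is covered when $p\to\infty$ and $\log p=o(n^{1/3})$.

Fix $\epsilon,b\in(0,1)$. For $p^*\le N\le p^{1-b}$, let $\hat{\mathcal A}(N)$ consist of the $N$ predictors with the most votes, and put

$$\ell=\log\frac{p}{N-p^*+1},\qquad I_*=\min_{k\in\mathcal A}I_k .$$

**Theorem 4.** *(Sure screening property) Assume (A1)–(A3).*

*(i) If $\sqrt{nI_*}\ge(1+\epsilon)(\sqrt\ell+\sqrt{\log p^*})$, then $P\{\mathcal A\subset\hat{\mathcal A}(N)\}\to1$.*

*(ii) $P\{k\in\hat{\mathcal A}(N)\}\to1$ uniformly over the $k$ with $nI_k\ge(1+\epsilon)\ell$.*

**Remark 2.** Neither the type nor the dimension of a predictor appears in these thresholds. With distance covariance, they admit squared distance covariances of order $\log p/n$, and second moments suffice throughout the range $\log p=o(n)$.

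### 2.1 Selection of the frequency threshold

Theorem 2 provides thresholds that require no fitted null distribution. Put

$$\theta_j=1-(j/p)^{(1+\epsilon)m/(n-m)} .$$

**Theorem 5.** *Assume (A1)–(A3).*

*(i) If $\sqrt{nI_*}\ge(1+\epsilon)(\sqrt{\log p}+\sqrt{\log p^*})$, then $\{k:V^k_{n;m}>\theta_1\}=\mathcal A$ with probability tending to one.*

*(ii) Part (i) remains true when each vote is computed from $B=\lceil\log p/(1-\theta_1)\rceil$ independent random sub-samples. Suppose that a predictor is dropped as soon as it has $B(1-\theta_1)$ or more acceptances. If $\bar c<1/2$, an inactive predictor then needs $O(\log p)$ tests on average.*

*(iii) Let $\hat\jmath$ be the largest integer $1\le j\le p^{1-b}$ such that at least $j$ votes exceed $\theta_j$. Select the predictors whose votes exceed $\theta_{\hat\jmath}$, and none if there is no such $j$. The false discovery rate tends to zero. If also $p^*\le p^{1-b}$ and $nI_*\ge(1+2\epsilon)\log(p/p^*)$, the expected fraction of $\mathcal A$ that is selected tends to one.*

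When $m=o(n)$, part (ii) uses only $B=p^{o(1)}$ sub-samples. Part (iii) allows correlated predictors, for which Moon and Chen report that their fitted threshold has an inflated false discovery rate.

## 3. Optimality and comparison with the scale-based method

Fix laws $\mu$ and $\nu$. Call a function of $(x,y)$ *doubly centered* if it integrates to zero in each variable separately. Fix a bounded doubly centered $f$ of unit norm in $L^2(\mu\otimes\nu)$.

Draw $\mathcal A$ uniformly among the sets of size $p^*$, and let $Y\sim\nu$. Given $\mathcal A$ and $Y$, let the predictors be independent, with law $\mu$ if inactive and $\{1+\delta_nf(x,Y)\}\mu(dx)$ if active. Write $I$ for the mutual information of an active predictor.

For the distance covariance of a law with density $1+\delta g$, write $\mathrm{dCov}^2=\delta^2\Lambda(g)$. Let $\Lambda^*$ be the supremum of the quadratic form $\Lambda$ over doubly centered unit functions, and put $e(f)=\Lambda(f)/\Lambda^*\in(0,1]$.

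**Theorem 6.** *In this model, let $p\to\infty$, $\log p=o(n)$ and $p^*\le N\le p^{1-b}$. Consider procedures that return $N$ predictors and may know everything except $\mathcal A$.*

*(i) If $\sqrt{nI}\le(1-\epsilon)(\sqrt\ell+\sqrt{\log p^*})$, every procedure retains all of $\mathcal A$ with probability tending to zero.*

*(ii) If $nI\le(1-\epsilon)\log(p/N)$, every procedure retains a vanishing expected fraction of $\mathcal A$.*

*(iii) Let $\mu$ and $\nu$ have finite second moments, for metrics as in Section 2. If $e(f)\,nI\le(1-\epsilon)\log(p/N)$, ranking by sample distance covariance or distance correlation retains a vanishing expected fraction of $\mathcal A$.*

Part (i) matches Theorem 4(i). Part (ii) matches Theorem 4(ii) when $N\ge2p^*$. In that case, by part (iii), the scale-based method asymptotically needs at least $1/e(f)$ times as many observations as voting with the same statistic.

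This loss is not a matter of calibration. All predictors here have the same marginal law, so exact unconditional p-values give the same ranking as distance covariance.

For $f=\varphi\otimes\psi$, the efficiency $e(f)$ is a product of two marginal factors. If $D$ is the metric, the factor of $\varphi$ is the ratio of $-\iint D(x,x')\varphi(x)\varphi(x')\,d\mu\,d\mu$ to its maximum over centered unit functions. A binary variable has factor one.

**Example 1.** Let $X$ and $Y$ be uniform on $[0,1]$. The marginal form is $2\int_0^1(\int_0^x\varphi)^2dx$, which the cosines diagonalize. For $f=2\cos(i\pi x)\cos(j\pi y)$ we get $1/e(f)=(ij)^2$. The U-shaped effect $(i,j)=(2,1)$ costs a factor of $4$.

**Example 2.** Let $X$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $Y$ be binary. By the Funk–Hecke formula, the eigenvalues on harmonics of degree $j\ge1$ satisfy $\lambda_{j+1}/\lambda_j=(2j-1)/(2j+2d-1)$. A purely quadratic effect therefore has $1/e(f)=2d+1$.

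**Example 3.** Let $X$ take three values with probabilities $(1-w)/2$, $(1-w)/2$ and $w<1/3$. Use the discrete metric, and let $Y$ be binary. The eigenvalues are $(1-w)/2$ and $3w(1-w)/2$. An effect of the rare category has $1/e(f)=1/(3w)$.

## 4. Discussion

Moon and Chen ask whether some other resampling scheme would do better than sub-sampling. Under (2.1) and in the model of Section 3, the answer is no to first order, since no procedure of any kind does better.

Apart from Theorem 1, our results are asymptotic, and we have not studied their accuracy numerically. Convergence may be slow when $e(f)$ is small, because $m\,\mathrm{dCov}^2$ must be well above the critical value. Proposition 1 keeps the collection of types fixed, so it does not cover dimensions that grow with $n$. The screening results concern marginal dependence, and they do not cover $\log p$ proportional to $n$.

## References

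Beinrucker, A., Ü. Dogan, and G. Blanchard (2016). Extensions of stability selection using subsamples of observations and covariates. *Statistics and Computing 26*, 1059–1077.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift 180*, 225–234.

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *Annals of Statistics 46*, 1837–1875.

Cheng, C., R. Li, and Y. Ke (2026). Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635.

Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Dwivedi, R., O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields 174*, 103–131.

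Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B 70*, 849–911.

Gao, Z. (2019). Five shades of grey: Phase transitions in high-dimensional multiple testing. arXiv:1910.05701.

Genovese, C. R., J. Jin, L. Wasserman, and Z. Yao (2012). A comparison of the lasso and marginal regression. *Journal of Machine Learning Research 13*, 2107–2143.

Gretton, A., K. Fukumizu, C. Teo, L. Song, B. Schölkopf, and A. Smola (2007). A kernel statistical test of independence. *Advances in Neural Information Processing Systems 20*, 585–592.

Inglot, T. and T. Ledwina (1996). Asymptotic optimality of data-driven Neyman's tests for uniformity. *Annals of Statistics 24*, 1982–2019.

Li, R., W. Zhong, and L. Zhu (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association 107*, 1129–1139.

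Liu, Y., Z. Liu, and X. Lin (2023). Ensemble methods for testing a global null. arXiv:2310.10407.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability 41*, 3284–3305.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory 32*, 445–446.

Meinshausen, N. and P. Bühlmann (2010). Stability selection. *Journal of the Royal Statistical Society B 72*, 417–473.

Moon, H. and K. Chen (2023). Frequent-voting independence screening for data of different types or different dimensions. *Statistica Sinica*, preprint SS-2023-0070, doi:10.5705/ss.202023.0070.

Mossel, E., R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics 154*, 299–336.

Mossel, E., K. Oleszkiewicz, and A. Sen (2013). On reverse hypercontractivity. *Geometric and Functional Analysis 23*, 1062–1097.

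Nikitin, Y. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press.

Shah, R. D. and R. J. Samworth (2013). Variable selection with error control: Another look at stability selection. *Journal of the Royal Statistical Society B 75*, 55–80.

Székely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics 35*, 2769–2794.

## Appendix A: Proofs

Put $H(x)=x\log x-x+1$ and $H(s,q)=qH(s/q)$. If $q$ is a density with respect to $P$, then $\int H(q)\,dP=\mathrm{KL}(qP\|P)$.

### Proof of Theorem 1

**Lemma 1.** *Let $0<\eta\le1$, $q,v\ge0$ and $s=\min\{v,(1+\eta)q\}$. Then*

$$v-s\le\frac{12}\eta\{H(q)+H(v)\}, \tag{A.1}$$

*and, if $q>0$,*

$$H(s,q)\le(1+\eta)\big\{\sqrt{H(q)}+\sqrt{H(v)}\big\}^2. \tag{A.2}$$

*Proof.* For (A.1) we may assume $v>(1+\eta)q$. Then

$$v-s\le v-q=(\sqrt v-\sqrt q)^2\,\frac{\sqrt v+\sqrt q}{\sqrt v-\sqrt q}\le\frac6\eta(\sqrt v-\sqrt q)^2 .$$

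Since $H(x)\ge(\sqrt x-1)^2$, we obtain (A.1).

For (A.2), comparison of derivatives gives

$$H(x)\le(1+\eta)(x-1-\log x),\qquad(1-x)^2\le2(1+\eta)H(x)\qquad(x\le1+\eta),$$

$$\log^2x\le2(1+\eta)H(x)\qquad\big(x\ge1/(1+\eta)\big).$$

The first inequality says that $H(x,y)\le(1+\eta)H(y,x)$ whenever $x\le(1+\eta)y$. Also, $H(x,y)$ increases as $y$ moves away from $x$. The number $s$ lies between $q$ and $v$, and we may assume $s\ne q$. There are three cases.

If $q$ lies between $1$ and $s$, then $H(s,q)\le H(s)\le H(v)$.

If $s$ lies between $1$ and $q$, then $H(s,q)\le(1+\eta)H(q,s)\le(1+\eta)H(q)$.

If $1$ lies between $s$ and $q$, then $s\le1+\eta$, $q\ge1/(1+\eta)$ and $H(s)\le H(v)$. The three inequalities above give

$$H(s,q)=H(s)+H(1,q)+(1-s)\log q\le(1+\eta)\big\{\sqrt{H(s)}+\sqrt{H(q)}\big\}^2 .\qquad\square$$

We now prove the theorem. The idea is to thin a sample that has been conditioned on a rare event, so that it becomes an accepted null sample with a few points missing.

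Choose $\eta\in(0,1/4)$ so small that $(1+\eta)^2\bar c<1$ and, for all $c\le\bar c$,

$$\frac{(1+\eta)^2}{(1-\eta)\{1-(1+\eta)^2c\}}\le\frac{1+\epsilon}{1-c}. \tag{A.3}$$

Choose $\kappa\le\eta/2$ with $8\kappa^2/\eta^2+24\kappa/\eta\le\eta$. Put $a=(1+\eta)c$ and $M=m+r$.

Let $P$ be the law of one observation, let $L$ be the threshold in the theorem, and let $A=\{1-V_{n;m}<e^{-L}\}$. Suppose, for a contradiction, that $P^n(A)>e^{-t}$. Define

$$Q=P^n(\cdot\mid A),\qquad R=P^M(\cdot\mid V_{M;m}=0).$$

Then $Q$ is exchangeable, $\mathrm{KL}(Q\|P^n)\le t$ and $\mathrm{KL}(R\|P^M)\le u$.

*Step 1: the construction.* We generate $Z=(Z_1,\ldots,Z_n)\sim Q$, indicators $\sigma_1,\ldots,\sigma_n$, and a list that is initially empty. Call step $i$ *open* if the list has fewer than $M$ entries before that step.

Let $q_i$ be the conditional density of $Z_i$ under $Q$, given $Z_1,\ldots,Z_{i-1}$. At an open step, let $v_i$ be the conditional density under $R$ of the next entry, given the current list. Both are densities with respect to $P$. Put

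$$s_i=\min\{v_i,(1+\eta)q_i\},\qquad l_i=\int(v_i-s_i)\,dP .$$

At every step, draw $Z_i$ from $q_i$. At an open step, continue as follows.

- With probability $as_i(Z_i)/q_i(Z_i)$, set $\sigma_i=1$ and append $Z_i$ to the list.
- Otherwise set $\sigma_i=0$. Then, with probability $al_i/(1-a+al_i)$, append an *artificial* entry drawn from the density $(v_i-s_i)/l_i$.

At a step that is not open, let $\sigma_i$ be an independent Bernoulli$(a)$ variable. If the list is incomplete after step $n$, complete it from the conditional law under $R$.

Given the past, an open step appends an entry in $dz$ with probability

$$as_i(z)P(dz)+a\{v_i(z)-s_i(z)\}P(dz)=av_i(z)P(dz).$$

So an entry is appended with probability exactly $a$, and it has density $v_i$. The completed list therefore has law $R$, and the rule accepts each of its $m$-subsets. The chain rule for relative entropy gives

$$E\sum_{i\le n}\int H(q_i)\,dP\le t,\qquad E\sum_{i\text{ open}}a\int H(v_i)\,dP\le u. \tag{A.4}$$

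For the second bound, replace the factor $a$ by the indicator that step $i$ appends an entry. This does not change the expectation, and it counts each position of the list at most once.

*Step 2: the selected sub-sample is accepted.* We have $na-M\ge\eta m/2$ and $m\ge\kappa^{-2}$. By Chebyshev's inequality, the list is incomplete after step $n$ with probability

$$P\{\mathrm{Bin}(n,a)<M\}\le\frac8{\eta^2m}\le\frac{8\kappa^2}{\eta^2}.$$

By (A.1) and (A.4), the expected number of artificial entries is

$$E\sum_{i\text{ open}}al_i\le\frac{12}\eta(at+u)\le\frac{24\kappa r}\eta .$$

By Markov's inequality, with probability at least $1-\eta$ the list is complete by step $n$ and has at most $r$ artificial entries. In that case the first $m$ selected observations form an $m$-subset of the list. Hence the event

$$F=\Big\{\sum_i\sigma_i\ge m,\text{ and the rule accepts the first }m\text{ selected observations}\Big\}$$

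has $\mathbb P(F)\ge1-\eta$, where $\mathbb P$ is the law of $(Z,\sigma)$.

*Step 3: the cost of selection.* Under a second law $\mathbb P_0$, let $Z\sim Q$ and let the $\sigma_i$ be i.i.d. Bernoulli$(a)$, independent of $Z$. By exchangeability,

$$\mathbb P_0(F)\le E_Q(1-V_{n;m})<e^{-L}.$$

Given the past, $Z_i$ has the same conditional law under $\mathbb P$ and $\mathbb P_0$. We apply the chain rule, and use convexity to average out the artificial entries. This gives

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le E\sum_{i\text{ open}}\int q_i\,\mathrm{kl}(as_i/q_i,\,a)\,dP .$$

The function $x\mapsto\mathrm{kl}(ax,a)$ vanishes with its derivative at $1$, and its second derivative is $a/\{x(1-ax)\}$. For $x\le1+\eta$ it is therefore at most $aH(x)/\{1-(1+\eta)a\}$. By (A.2), Minkowski's inequality and (A.4),

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{1+\eta}{1-(1+\eta)a}\big(\sqrt{at}+\sqrt u\big)^2\le(1-\eta)(L-1),$$

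where the last step uses (A.3). On the other hand, data processing gives

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(F)\log\frac1{\mathbb P_0(F)}-\log2\ge(1-\eta)L-\log2 .$$

Since $\log2<1-\eta$, the two bounds contradict each other. $\square$

### Proof of Proposition 1

It suffices to treat one type. There are continuous maps $\Phi$ and $\Psi$ into separable Hilbert spaces such that

$$\hat\rho_m=\big\|\overline{\Phi\otimes\Psi}-\overline\Phi\otimes\overline\Psi\big\|^2,$$

where bars denote sample means. For HSIC they are the feature maps. For distance covariance, take $\|\Phi(x)-\Phi(x')\|^2=2D(x,x')$ and $\Phi(o)=0$ at a base point $o$, and similarly for $\Psi$ (Lyons, 2013). The moment conditions say that $\|\Phi\|$ and $\|\Psi\|$ have finite fourth moments. Strong negative type, or the characteristic property, says that a law with a finite first moment is determined by its mean of $\Phi$.

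*Assumption (A2).* Each function $\langle\Phi(\cdot),\Phi(x')\rangle$ is bounded. For distance covariance, it equals $D(\cdot,o)+D(x',o)-D(\cdot,x')$, which lies in $[0,2D(x',o)]$.

These functions and the constants span a dense subspace of $L^2(\mu)$. Indeed, if $g$ is orthogonal to all of them, then $\int g\,d\mu=0$ and $\int g\Phi\,d\mu=0$. The measures $g^+\mu$ and $g^-\mu$ then have finite first moments, equal masses and equal integrals of $\Phi$. They are therefore equal, so $g=0$.

The same holds for $\nu$, so sums of products of such functions are dense in $L^2(\mu\otimes\nu)$. By compactness, finitely many of these sums approximate all of $\mathcal F$ to within $\eta/\sqrt C$, and hence to within $\eta$ in $L^2(\mu_k\otimes\nu)$. On an accepted sample, the covariance of $\langle w,\Phi\rangle$ and $\langle w',\Psi\rangle$ is at most $\|w\|\|w'\|\sqrt{C/m}$ in absolute value. This proves (A2).

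*Assumption (A1).* Work under $\mu_k\otimes\nu$. Center $\Phi$ and $\Psi$, and put $\zeta_i=\Phi(X_i)\otimes\Psi(Y_i)$. The norms of all three have fourth moments bounded uniformly in $k$.

An $m$-subset of $\{1,\ldots,m+r\}$ differs from $\{1,\ldots,m\}$ in at most $2r$ indices. By Hölder's inequality, the two sums of the $\zeta_i$ differ in norm by at most

$$(2r)^{3/4}\Big(\sum_{i\le m+r}\|\zeta_i\|^4\Big)^{1/4}=O_P(r^{3/4}m^{1/4})=o_P(\sqrt m).$$

In the bounded case the difference is $O(r)=o(\sqrt m)$. The same bounds apply to the sums of $\Phi$ and of $\Psi$, so $\overline\Phi\otimes\overline\Psi=O_P(1/m)$ uniformly over the subsets. Thus, uniformly in $k$ and over all $m$-subsets,

$$\sqrt{m\hat\rho_m}\le\|U_m\|+o_P(1),\qquad U_m=m^{-1/2}\sum_{i\le m}\zeta_i .$$

It remains to show that $\liminf_m\inf_kP(\|U_m\|<\beta)>0$ for every $\beta>0$. Take any sequence of indices $k$. Let $\Pi_j$ be tensor products of finite-rank projections that increase to the identity. Since $\mu_k\le C\mu$,

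$$E\|U_m-\Pi_jU_m\|^2=E\|\zeta_1-\Pi_j\zeta_1\|^2\to0\qquad(j\to\infty),$$

uniformly in $m$ and $k$. Hence $(U_m)$ is tight. By Lyapunov's theorem, every subsequential limit is a centered Gaussian law. Such a law gives positive mass to every open ball around zero, and the portmanteau theorem finishes the proof. $\square$

### Proof of Theorem 2

**Lemma 2.** *For every $\eta>0$ there are $m_0$ and $\Delta>0$ with the following property. If $m\ge m_0$, $\sum_{i\le n}a_i=0$, $\max_i|a_i|\le\Delta$ and $S$ is a uniform $m$-subset, then*

$$E\exp\Big(\sum_{i\in S}a_i\Big)\le3\exp\Big\{\frac{1+\eta}2\,c(1-c)\sum_ia_i^2\Big\}.$$

*Proof.* Let $U_j$ be the sum over a uniform $j$-subset, with the subsets nested, and let $\beta>1$. For $j\le m$, the variable $U_m$ is the conditional mean of $(m/j)U_j$ given the $m$-subset. Moreover, $Ee^{\lambda U_j}$ is nondecreasing in $\lambda\ge0$, because $EU_j=0$. Hence $Ee^{U_m}\le Ee^{\beta U_j}$ for $m/\beta\le j\le m$.

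A Bin$(n,c)$ variable has median $m$, so it falls in this range with probability at least $1/3$ for large $m$. With independent Bernoulli$(c)$ variables $\sigma_i$, we obtain

$$Ee^{U_m}\le3\prod_iEe^{\beta a_i(\sigma_i-c)}\le3\exp\Big\{\tfrac12\beta^2e^{\beta\Delta}c(1-c)\sum_ia_i^2\Big\}.$$

Take $\beta$ close to $1$ and $\Delta$ small. $\square$

*Part (i).* Apply Theorem 1 with $u=\log(1/\gamma)$ and $t=t_n/(1+\epsilon)^2$. Its conditions hold for large $n$. Since $ct_n\to\infty$, its threshold is eventually below $ct_n/(1-c)$. Hence $P(T_k>t_n)\le\exp\{-t_n/(1+\epsilon)^2\}$, and $\epsilon$ is arbitrary.

*Part (ii).* By (A2), the functions $f_k^2$ are asymptotically uniformly integrable. Also $H(1+x)\le x^2$, and $H(1+x)\sim x^2/2$ as $x\to0$. Therefore

$$I_k=\int H(1+\delta_kf_k)\,d(\mu_k\otimes\nu)\sim\delta_k^2/2\qquad\text{whenever }\delta_k\to0. \tag{A.5}$$

The integral is increasing in $\delta_k$, so $I_k\to0$ also implies $\delta_k\to0$.

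By passing to subsequences, assume $t_n'/t_n\to y^2$. The claim is trivial if $y=1$, so let $y>1$. Put $\omega=\sqrt{2t_n/n}$. Then $\omega\to0$ and $m\omega^2=2ct_n\to\infty$. By (A.5), $\delta_k\ge\{y-o(1)\}\omega$.

Fix a small $\eta>0$. Below, $C$ denotes constants that may depend on $\eta$, but not on $k$ or $n$. Take $g_0=\sum_{j\le K}\varphi_j\otimes\psi_j$ from (A2). We may center all $\varphi_j$ and $\psi_j$, because double centering is an orthogonal projection that fixes $f_k$, and sample covariances do not change. Under the joint law of $(X_k,Y)$,

$$Eg_0\ge(1-\eta)\delta_k,\qquad Eg_0^2\le(1+\eta)^2+C\delta_k .$$

Let $g=g_0/\{(1+\eta)^2+C\delta_k\}^{1/2}$. The resulting lower bound on $Eg$ is increasing in $\delta_k$. So, for large $n$,

$$|g|\le C,\qquad Eg^2\le1,\qquad Eg\ge(1-3\eta)y\omega .$$

Let $F$ be the event that the full-sample means satisfy

$$\bar g\ge(1+4\eta)\omega,\qquad\overline{g^2}\le1+\eta,\qquad|\bar\varphi_j|,|\bar\psi_j|\le\omega^{2/3}\quad(j\le K).$$

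Bernstein's inequality for the first condition, and Hoeffding's for the others, give

$$P(F^c)\le\exp\big[-\{(1-3\eta)y-1-4\eta\}^2t_n+o(t_n)\big]+Ce^{-n\omega^{4/3}/C}. \tag{A.6}$$

The last term is negligible, since $n\omega^{4/3}/t_n\to\infty$.

Now fix data in $F$ and draw a uniform $m$-subset $S$. By Hoeffding's inequality for sampling without replacement, the means over $S$ of all $\varphi_j$ and $\psi_j$ are at most $2\omega^{2/3}$ in absolute value, except with probability $Ce^{-m\omega^{4/3}/C}$. If this holds and the test accepts, visibility gives

$$\bar g_S\le C/\sqrt m+C\omega^{4/3}\le\eta\omega ,$$

and hence $\bar g-\bar g_S\ge(1+3\eta)\omega$.

Apply Lemma 2 with $a_i=\omega\{\bar g-g(Z_{ki})\}/(1-c)$. By Markov's inequality, the last event has probability at most

$$3\exp\Big[-\frac{m\omega^2}{2(1-c)}\{2+6\eta-(1+\eta)^2\}\Big]\le3\exp\Big\{-(1+3\eta)\frac{ct_n}{1-c}\Big\}.$$

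We have $ct_n\to\infty$ and $m\omega^{4/3}/(ct_n)\to\infty$. So, for large $n$, $W_k<\exp\{-ct_n/(1-c)\}$ on $F$, that is, $T_k>t_n$. Now let $\eta\to0$ in (A.6).

*Part (iii).* By (ii), $P\{T_k\le(1-\epsilon)nI_k\}\to0$.

Let $L$ be the log-likelihood ratio of the sample against $P_0=(\mu_k\otimes\nu)^n$. Its mean is $nI_k$. Since $x\log^2x\le(x-1)^2$, its variance is at most $n\delta_k^2$, which is $O(nI_k)$ by (A.5). By Chebyshev's inequality and part (i),

$$P\{T_k>(1+2\epsilon)nI_k\}\le P\{L>(1+\epsilon)nI_k\}+e^{(1+\epsilon)nI_k}P_0\{T_k>(1+2\epsilon)nI_k\}\to0.\qquad\square$$

### Proof of Theorem 3

As a function of $q$, the integrand $a^{-1}\mathrm{kl}(aq,a)$ vanishes with its derivative at $1$. Its second derivative $1/\{q(1-aq)\}$ increases with $a$. The feasible set shrinks as $a$ grows, so $J$ is nondecreasing. It remains to show that $-m^{-1}\log W\to J(c_0)$.

*Lower bound.* We use Theorem 7.2.1 of Dembo and Zeitouni (1998). Suppose that deterministic empirical measures $P_n$ on a Polish space converge weakly to $P$, and that $m/n\to c_0\in(0,1)$. Then the empirical measure of a uniform $m$-subset satisfies a large deviation principle in the weak topology, with speed $m$ and good rate function

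$$\mathrm{KL}(Q\|P)+\frac{1-c_0}{c_0}\,\mathrm{KL}\Big(\frac{P-c_0Q}{1-c_0}\,\Big\|\,P\Big)$$

if $c_0Q\le P$, and $\infty$ otherwise. For $Q=qP$ this rate equals $c_0^{-1}\int\mathrm{kl}(c_0q,c_0)\,dP$.

Almost surely, $P_n\to P$ and $\int(\|\Phi\|^4+\|\Psi\|^4)\,dP_n$ stays bounded. Fix such a sample path, and let $Q_n$ be empirical measures of accepted sub-samples. Since $Q_n\le P_n/c$, they are tight. By uniform integrability, $\Phi$ and $\Psi$ have zero cross-covariance under any limit point. The density argument in the proof of Proposition 1 then shows that the limit point is a product measure.

So all accepted sub-samples eventually lie within any given Prohorov distance of the closed set of product measures. The large deviation upper bound and the goodness of the rate function give $\liminf(-m^{-1}\log W)\ge J(c_0)$.

*Upper bound.* We may assume $J(c_0)<\infty$. Take $a\in(c_0,1)$ with $J(a)<\infty$, and let $q$ be feasible for $J(a)$. Given the data $Z$, select each observation independently with probability $aq(Z_i)$. The number $n'$ selected is Bin$(n,a)$. Given their indices, the selected observations are i.i.d. from the product law $qP$, which has finite second moments.

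Let $W'$ be the fraction of accepted $m$-subsets of the selected set, with $W'=0$ if $n'<m$. Since $m/n'\to c_0/a<1$, Proposition 1 and Theorem 1 give $-\log W'=O_P(1)$.

Let $L$ be the log-likelihood ratio of this selection against selection with constant probability $a$. By the law of large numbers, $L/n\to\lambda=\int\mathrm{kl}(aq,a)\,dP$. Under constant-probability selection and given $n'\ge m$, a uniform $m$-subset of the selected set is a uniform $m$-subset of the data. Therefore

$$W\ge E(e^{-L}W'\mid Z).$$

For any $\eta>0$, the event $e^{-L}W'\ge e^{-n(\lambda+\eta)}$ has probability tending to one. With probability tending to one, its conditional probability given $Z$ therefore exceeds $1/2$, and then $W\ge e^{-n(\lambda+\eta)}/2$.

Optimizing over $q$ and letting $\eta\to0$ bounds $-m^{-1}\log W$ by $(a/c_0)J(a)+o_P(1)$. Let $a\downarrow c_0$ and use right-continuity. $\square$

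### Proof of Theorem 4

Since $b\log p\le\ell\le\log p$, the sequence $t_n=(1+\epsilon/2)\ell$ is moderate. By Theorem 2(i), the expected number of inactive predictors with $T_k>t_n$ is $o(N-p^*+1)$. With probability tending to one, there are therefore at most $N-p^*$ of them. On that event, every active predictor with $T_k>t_n$ is retained.

Part (ii) now follows from Theorem 2(ii). For part (i), take $\sqrt{t_n'}=(1+\epsilon)(\sqrt\ell+\sqrt{\log p^*})$. Then $\sqrt{t_n'}-\sqrt{t_n}\ge\frac\epsilon2\sqrt\ell+\sqrt{\log p^*}$, and

$$P\big(\min_{k\in\mathcal A}T_k\le t_n\big)\le p^*\exp\Big\{-\big(\tfrac\epsilon2\sqrt\ell+\sqrt{\log p^*}\big)^2+o(\ell)\Big\}\to0.\qquad\square$$

### Proof of Theorem 5

Note that $V^k_{n;m}>\theta_j$ if and only if $T_k>(1+\epsilon)\log(p/j)$.

*Part (i).* We have $\sqrt{1+3\epsilon/2}<1+\epsilon$. Theorem 2 and union bounds show that, with probability tending to one,

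$$\max_{k\notin\mathcal A}T_k\le(1+\epsilon/2)\log p,\qquad\min_{k\in\mathcal A}T_k>(1+3\epsilon/2)\log p. \tag{A.7}$$

*Part (ii).* Put $\lambda=B(1-\theta_1)\in[\log p,\log p+1]$ and $G=p^{\epsilon c/\{2(1-c)\}}$. By (A3), $G\to\infty$. Given the data, the number of acceptances is Bin$(B,W_k)$, and $k$ is selected when this number is below $\lambda$.

On the event (A.7), the binomial mean is at least $G\lambda$ for inactive $k$, and at most $\lambda/G$ for active $k$. By Chernoff's bounds, the two error probabilities are at most $e^{-G\lambda/8}$ and $(e/G)^\lambda$. Both are $o(1/p)$.

Given the data, the expected number of tests is at most $(\lambda+1)\min\{1/W_k,\,1/(1-\theta_1)\}$. Suppose $\bar c<1/2$, and fix $1<\beta<(1-\bar c)/\bar c$. Apply Theorem 1 with $t=\beta x$ and a sufficiently small tolerance. For a constant $C$ and every inactive $k$, it gives

$$P(-\log W_k>x+C)\le e^{-\beta x},\qquad0<x\le-\log(1-\theta_1).$$

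Since $\beta>1$, the minimum above has bounded expectation.

*Part (iii).* Theorem 2(i) holds along every moderate sequence, and hence uniformly over thresholds of order $\log p$. If $2^i\le\hat\jmath<2^{i+1}$, the false discovery proportion is at most $2^{-i}$ times the number of inactive votes above $\theta_{2^{i+1}}$. For large $n$, the false discovery rate is therefore at most

$$\sum_{i\ge0:\ 2^i\le p^{1-b}}2^{-i}\,p\,(2^{i+1}/p)^{1+\epsilon/2}=O(p^{-b\epsilon/2}).$$

Let $j_0=\lceil p^*/2\rceil$. By Theorem 2(ii), the fraction of active votes above $\theta_{j_0}$ tends to one in probability. Once this fraction is at least $1/2$, we have $\hat\jmath\ge j_0$, and all of these predictors are selected. $\square$

### Proof of Theorem 6

For a doubly centered $g$, let $\mathbb P_g$ be the law of $n$ independent pairs with density $1+g$. Norms are those of $L^2(\mu\otimes\nu)$.

**Lemma 3.** *Let $g_n$ and $g_n'$ be doubly centered and tend to zero uniformly. Let $F_n$ be events with $\mathbb P_{g_n'}(F_n)\to1$. Consider $M$ predictors that are independent given the responses, each with joint law $\mathbb P_{g_n}$. Suppose that $M'\ge1$, $M/M'\to\infty$ and*

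$$\limsup\frac{n\|g_n-g_n'\|^2}{2\log(M/M')}<1 .$$

*Then, with probability tending to one, at least $M'$ of these predictors satisfy $F_n$.*

*Proof.* Under $\mathbb P_{g_n'}$, the variable $L=\log(d\mathbb P_{g_n'}/d\mathbb P_{g_n})$ has mean $\{1+o(1)\}n\|g_n-g_n'\|^2/2$ and variance $O(n\|g_n-g_n'\|^2)$. So, for some $\eta>0$, the event $F_n\cap\{L\le(1-\eta)\log(M/M')\}$ has probability tending to one. With probability tending to one, its conditional probability given the responses exceeds $1/2$.

The responses have the same law under both measures. For such responses, a change of measure gives

$$\mathbb P_{g_n}(F_n\mid Y_1,\ldots,Y_n)\ge\tfrac12(M'/M)^{1-\eta}.$$

The number of predictors that satisfy $F_n$ is then conditionally binomial, with mean at least $M'(M/M')^\eta/2$. Chebyshev's inequality completes the proof. $\square$

Write $\delta=\delta_n$ and $L_k=\sum_i\log\{1+\delta f(X_{ki},Y_i)\}$. The posterior probability of $\mathcal A$ is proportional to $\exp(\sum_{k\in\mathcal A}L_k)$. Replacing a retained predictor by one with a larger $L_k$ decreases neither the posterior probability of retaining $\mathcal A$ nor the posterior mean number of active predictors retained. For (i) and (ii), it therefore suffices to treat the rule that keeps the $N$ largest $L_k$.

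In (i) and (ii) we may also increase $\delta$. A smaller $\delta$ can be simulated from a larger one by replacing each $X_{ki}$, independently with a fixed probability, by a fresh draw from $\mu$.

In all three parts, $\delta\to0$ and $I\sim\delta^2/2$. If $n\delta^2\to\infty$, a Taylor expansion and Chebyshev's inequality give, for each fixed $w$,

$$L_k/(n\delta^2)\to w-\tfrac12\quad\text{in probability under }\mathbb P_{w\delta f}. \tag{A.8}$$

*Part (i).* Increase $\delta$ so that $\sqrt{n\delta^2/2}=(1-\epsilon/2)(\sqrt\ell+\sqrt{\log p^*})$. By passing to subsequences, assume that $\sqrt\ell/(\sqrt\ell+\sqrt{\log p^*})\to v\in(0,1]$. Put

$$w=\frac v{1-\epsilon/4},\qquad z=\frac{n\delta^2(v+w-1)}2 .$$

The ratio $nw^2\delta^2/(2\ell)$ has a limit below one. By (A.8) and Lemma 3 with $g_n=0$ and $g_n'=w\delta f$, at least $N-p^*+1$ inactive predictors have $L_k>z$, with probability tending to one.

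With probability tending to one, some active predictor also has $L_k<z$. If $v=1$, this follows from (A.8). If $v<1$, then $p^*\to\infty$ and $n(1-v)^2\delta^2/2\sim(1-\epsilon/2)^2\log p^*$. In that case it follows from Lemma 3 with $g_n=\delta f$, $g_n'=v\delta f$, $M=p^*$ and $M'=1$.

On these two events, the $N$ largest $L_k$ cannot include all of $\mathcal A$.

*Part (ii).* Increase $\delta$ so that $n\delta^2/2=(1-\epsilon/2)\log(p/N)$, and let $w=(1-\epsilon/4)^{-1/2}$. By (A.8) and Lemma 3, at least $N$ inactive predictors have $L_k>n\delta^2w/2$, with probability tending to one. A given active predictor exceeds this value with probability tending to zero.

*Part (iii).* Let $g$ be bounded and doubly centered. Under $\mathbb P_{\delta g}$, the empirical cross-covariance of $\Phi$ and $\Psi$ has error $O_P(n^{-1/2})$. Hence

$$\sqrt{\hat\rho_n}=\delta\sqrt{\Lambda(g)}+O_P(n^{-1/2}).$$

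Put $z=2(1-3\epsilon/4)\Lambda^*\log(p/N)$. We have $n\delta^2\Lambda(f)\sim2\Lambda^*e(f)\,nI$. So a given active predictor has $n\hat\rho_n>z$ with probability tending to zero.

Choose a bounded doubly centered unit function $g$ with $\Lambda(g)\ge(1-\epsilon/4)\Lambda^*$. Choose $\delta'$ with $n\delta'^2/2=(1-\epsilon/4)\log(p/N)$. Then $\mathbb P_{\delta'g}(n\hat\rho_n>z)\to1$. By Lemma 3, at least $N$ inactive predictors exceed $z$, with probability tending to one. This proves the claim for distance covariance.

Both $\mathbb P_{\delta f}$ and $\mathbb P_{\delta'g}$ have marginals $\mu$ and $\nu$. The denominator of the squared sample distance correlation therefore converges to the same positive constant under both. Dividing $z$ by that constant gives the claim for distance correlation. $\square$
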